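\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}
\numberwithin{equation}{section}

\newcommand{\bbs}{\mathbb S}
\newcommand{\bbr}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\CC}{\mathcal C}
\newcommand{\ZZ}{\mathcal Z}

\title[Short proofs of rendezvous on a sphere]{Target tracking on a sphere: a corrected control and short proofs of almost global and practical rendezvous}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give short, elementary proofs of rendezvous for the spherical target tracking model of Choi, Kwon and Seo with constant attractive coupling. Their complete rendezvous theorem is false as stated in the arXiv version, chiefly because its control omits a centrifugal term. With that term restored, we prove exponential rendezvous for all positive coefficients and all initial data outside a closed null set, which cannot be removed. The velocities also converge if the target's speed is bounded. With the original control, we prove exponential rendezvous for bounded target speed, non-antipodal initial positions and sufficiently large coefficients. We also prove their practical rendezvous theorem, for bounded target speed and acceleration and non-antipodal initial positions, with the stated rate and a smaller remainder. The proofs rest on one symmetric operator and one scalar differential inequality.
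\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

In a target tracking problem, a group of agents steers toward a moving object by measuring its motion. For agents that control their acceleration in a flat space, the basic model is due to Olfati-Saber \cite{O}. For a single mechanical system on a manifold, energy methods were developed by Koditschek \cite{K} and by Bullo and Murray \cite{BM}. Welde and Kumar \cite{WK} obtained almost global tracking on homogeneous spaces, including spheres. Other tracking models on curved spaces are studied in \cite{ABHY,AH,LWR,SSRS}.

This paper concerns the model of Choi, Kwon and Seo \cite{CKS} on the unit sphere $\bbs^2$. All references to their statements are to the arXiv version; we have not compared the journal version. Let $\Pi_qy=y-\langle y,q\rangle q$ be the tangential projection at $q\in\bbs^2$. The target is a $C^2$ curve $q_\gamma:[0,\infty)\to\bbs^2$, that is, a curve driven by a continuous control. Its velocity and angular velocity are
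\[
p_\gamma=\dot q_\gamma,\qquad w_\gamma=q_\gamma\times p_\gamma .
\]
For constants $\sigma,c_q,c_p>0$, the $N$ agents obey
\begin{equation}\label{main}
\begin{aligned}
\dot q_i&=p_i,\\
\dot p_i&=-\|p_i\|^2q_i+\Pi_{q_i}\Big(\frac{\sigma}{N}\sum_{j=1}^Nq_j+c_qq_\gamma\Big)+c_p(w_\gamma\times q_i-p_i)+U_i,
\end{aligned}
\end{equation}
with initial data in $(T\bbs^2)^N$. The vector $w_\gamma\times q_i=\langle q_\gamma,q_i\rangle p_\gamma-\langle p_\gamma,q_i\rangle q_\gamma$ is written $P_{q_\gamma\to q_i}(p_\gamma)$ in \cite{CKS}. The extra control $U_i$ will be zero or one of
\[
U_i^\circ=2\langle w_\gamma,q_i\rangle\,q_i\times p_i+\dot w_\gamma\times q_i,
\qquad
U_i^*=U_i^\circ-\langle w_\gamma,q_i\rangle\,\Pi_{q_i}w_\gamma .
\]

\begin{definition}
Let $d(t)=\max_i\|q_i(t)-q_\gamma(t)\|$. A \emph{complete rendezvous} means that $d(t)\to0$ as $t\to\infty$. A \emph{practical rendezvous} means that $\limsup_{t\to\infty}d(t)\to0$ as $c_q,c_p\to\infty$.
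\end{definition}

We use the energy
\[
\E=\frac1N\sum_{i=1}^N\|p_i-w_\gamma\times q_i\|^2+\frac{\sigma}{2N^2}\sum_{i,j=1}^N\|q_i-q_j\|^2+\frac{c_q}{N}\sum_{i=1}^N\|q_i-q_\gamma\|^2
\]
and, with $s_+=\max\{s,0\}$, the constants
\[
\D=c_p-\sqrt{(c_p^2-4c_q)_+},\qquad \kappa=\min\{c_q,\ c_p^2/4\}.
\]

The complete rendezvous theorem \cite[Theorem 2]{CKS} asserts that for $U_i=U_i^\circ$, the errors $q_i-q_\gamma$ and $p_i-p_\gamma$ decay exponentially whenever
\begin{equation}\label{hyp}
c_q>\sigma\qquad\text{or}\qquad \E(0)<\sigma(1+c_q/\sigma)^2 .
\end{equation}
We do not prove this assertion, because it is false. Section \ref{sec5} exhibits three separate obstructions.
\begin{enumerate}
\item The control $U_i^\circ$ leaves a centrifugal force uncancelled. This can prevent rendezvous on an open set of initial data satisfying \eqref{hyp}.
\item Even when that force is cancelled, some solutions approach the antipode of the target.
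\item The velocity error need not decay if the target's speed is unbounded.
\end{enumerate}
The next theorem changes the assertion to meet these three obstructions, and it does not need \eqref{hyp}. The control $U_i^*$ is the one that produces the autonomous system analyzed in \cite[Section 5.1]{CKS}.

\begin{maintheorem}\label{thm1}
Let $U_i=U_i^*$, and fix any target and any $\sigma,c_q,c_p>0$. The initial data for which complete rendezvous fails form a closed set $\ZZ\subset(T\bbs^2)^N$ of measure zero. For each initial datum outside $\ZZ$ and each $0<\mu<\D/2$, there is $\CC>0$ such that
\[
\|q_i(t)-q_\gamma(t)\|\le\CC e^{-\mu t},\qquad
\|p_i(t)-p_\gamma(t)\|\le\CC\big(1+\|p_\gamma(t)\|\big)e^{-\mu t}.
\]
Moreover, every initial datum with
\begin{equation}\label{thr}
\E(0)<\E_*:=4\min\Big\{c_q,\ \frac{c_q}{N}+\frac{\sigma(N-1)}{N^2}\Big\}
\end{equation}
lies outside $\ZZ$, and $\E_*$ is the largest constant with this property.
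\end{maintheorem}

The second result gives the practical rendezvous theorem \cite[Theorem 3]{CKS} at full strength. It also improves the remainder $\CC/\D$ stated there, since $\kappa\ge\D^2/4$.

\begin{maintheorem}\label{thm2}
Let $U_i=0$. Suppose that $\|w_\gamma\|,\|\dot w_\gamma\|\le C_\gamma$ and that $q_i(0)\neq-q_\gamma(0)$ for every $i$. There is $\CC$, depending only on the initial data, $\sigma$ and $C_\gamma$, such that for all $c_q,c_p>0$ and $t\ge0$,
\begin{equation}\label{prac}
\|q_i(t)-q_\gamma(t)\|\le\CC e^{-\D t/4}+\frac{\CC}{\max\{\D,\kappa\}}.
\end{equation}
In particular, practical rendezvous occurs, however $c_q$ and $c_p$ tend to infinity.
\end{maintheorem}

\begin{remark}
We have corrected two misprints in \cite[Theorem 3]{CKS}. Its hypothesis $\|p_i(0)-p_\gamma(0)\|\ne2$ must refer to positions (Example \ref{ex2}), and its definition of $\D$ must compare $c_p^2$ with $4c_q$ rather than $-4c_q$. We also read the limit in $t$ in the definition of practical rendezvous as an upper limit.
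\end{remark}

A few more lines recover the conclusion of \cite[Theorem 2]{CKS} for the original control, provided that the coefficients are large.

\begin{maintheorem}\label{thm3}
Let $U_i=U_i^\circ$. Suppose that $\|w_\gamma\|\le C_\gamma$ and that $q_i(0)\neq-q_\gamma(0)$ for every $i$. There is $\kappa_0$, depending only on the initial data, $\sigma$ and $C_\gamma$, such that if $\kappa\ge\kappa_0$, then
\[
\|q_i(t)-q_\gamma(t)\|+\|p_i(t)-p_\gamma(t)\|=O(e^{-\D t/8})\qquad\text{as }t\to\infty .
\]
\end{maintheorem}

There are two simplifications. First, \cite{CKS} obtains the exponential rate from a system of six functionals with nonlinear remainders. We linearize the equation itself. One quadratic form then gives both the rate and the exceptional set. Second, for practical rendezvous, \cite{CKS} uses three functionals per agent and a bound $\langle X,M_\infty X\rangle\le-\mu_\infty\|X\|^2$ for their coefficient matrix. That bound fails at $X=(1,0,0)^T$. We use one scalar function per agent, which keeps the agent away from the antipode and gives the rate at the same time.

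Several ingredients are borrowed. The moving frame, the energy, the use of LaSalle's principle and the idea of a weight that blows up near the antipode come from \cite{CKS}. Adding a cross term to the energy is classical \cite{K,BM}. So is deducing almost global convergence from the instability of the other equilibria; see \cite{K,MTG,WK}, and see \cite{HKP} for related instability computations with inertia. Our contribution consists of the corrected statements, the counterexamples, and Proposition \ref{scalar}, which holds uniformly in both coefficients. No result of \cite{CKS} is assumed. Beyond basic ODE theory, we quote only LaSalle's principle.

Section \ref{sec2} introduces the moving frame, and Section \ref{sec3} contains the two main computations. The theorems are proved in Section \ref{sec4}. Section \ref{sec5} gives the counterexamples and Section \ref{sec6} concludes. A textbook linearization lemma is proved in the appendix for completeness.

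\section{Preliminary: global existence and reference frame decomposition}\label{sec2}

Each of the three controls is orthogonal to $q_i$ and affine in $p_i$. Thus \eqref{main} defines a vector field tangent to $(T\bbs^2)^N$, smooth in the state and continuous in time. On bounded time intervals we have $\frac{d}{dt}\|p_i\|^2\le C(1+\|p_i\|^2)$. Solutions are therefore unique and global.

Define $S(t)$ by $\dot Sy=w_\gamma\times Sy$ and $S(0)=I$. It is a rotation, because its generator is skew-symmetric. Since $\dot q_\gamma=w_\gamma\times q_\gamma$, we have $q_\gamma=Sx_\gamma$ with $x_\gamma=q_\gamma(0)$. Put
\[
x_i=S^{-1}q_i,\qquad v_i=\dot x_i,\qquad \bar x=\frac1N\sum_{j=1}^Nx_j,\qquad h=\sigma\bar x+c_qx_\gamma .
\]
Then $Sv_i=p_i-w_\gamma\times q_i$. As $\|w_\gamma\|=\|p_\gamma\|$, it follows that
\begin{equation}\label{back}
\|q_i-q_\gamma\|=\|x_i-x_\gamma\|,\qquad
\|p_i-p_\gamma\|\le\|v_i\|+\|p_\gamma\|\,\|x_i-x_\gamma\| .
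\end{equation}
At each time this change of variables is a diffeomorphism of $(T\bbs^2)^N$.

\begin{proposition}
With $A_i=S^{-1}(U_i-U_i^*)$, system \eqref{main} is equivalent to
\begin{equation}\label{str}
\dot x_i=v_i,\qquad \dot v_i=-\|v_i\|^2x_i+\Pi_{x_i}h-c_pv_i+A_i .
\end{equation}
If $\K=\frac1N\sum_i\|v_i\|^2$, then
\begin{equation}\label{en}
\E=\K-\frac{\|h\|^2}{\sigma}+\frac{(\sigma+c_q)^2}{\sigma},\qquad
\dot\E=-2c_p\K+\frac2N\sum_{i=1}^N\langle A_i,v_i\rangle .
\end{equation}
\end{proposition}

\begin{proof}
Differentiating $Sv_i=p_i-w_\gamma\times q_i$ gives
\[
S\dot v_i=\dot p_i-\dot w_\gamma\times q_i-w_\gamma\times(2p_i-w_\gamma\times q_i).
\]
For $y\perp q_i$ we have $\Pi_{q_i}(w_\gamma\times y)=\langle w_\gamma,q_i\rangle\,q_i\times y$. Hence the tangential part of $\dot p_i-S\dot v_i$ is
\begin{equation}\label{ustar}
\dot w_\gamma\times q_i+\langle w_\gamma,q_i\rangle\,q_i\times(2p_i-w_\gamma\times q_i)=U_i^* .
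\end{equation}
This matches the tangential parts of \eqref{main} and \eqref{str}. The normal parts hold for every curve on $\bbs^2$.

Expanding the squares gives $\E=\K+\sigma(1-\|\bar x\|^2)+2c_q(1-\langle\bar x,x_\gamma\rangle)$, which is the first identity in \eqref{en}. The second follows from \eqref{str} and $\dot h=\frac{\sigma}{N}\sum_iv_i$.
\end{proof}

\section{Reduction to a linearized system and to a scalar inequality}\label{sec3}

\subsection{The linearized system}
Let $A_i=0$. The equilibria of \eqref{str} are the states with $v_i=0$ and $h=\alpha_ix_i$ for some real numbers $\alpha_i$. If $h\ne0$, then all the $x_i$ are parallel to $h$, and so is $c_qx_\gamma=h-\sigma\bar x$. Thus at an equilibrium,
\begin{equation}\label{equi}
h=0\qquad\text{or}\qquad x_i\in\{x_\gamma,-x_\gamma\}\ \text{ for all }i.
\end{equation}
We call the equilibrium with every $x_i=x_\gamma$ the \emph{rendezvous state}.

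\begin{proposition}\label{lin}
At the rendezvous state, all eigenvalues of the linearization have real part at most $-\D/2$. At every other equilibrium, the linearization has a positive eigenvalue.
\end{proposition}

\begin{proof}
For variations $y_i\perp x_i$ with mean $\bar y$, the linearized system is
\[
\ddot y+c_p\dot y+Hy=0,\qquad (Hy)_i=\alpha_iy_i-\sigma\Pi_{x_i}\bar y .
\]
Its eigenvalues are the roots of $\lambda^2+c_p\lambda+\nu=0$, where $\nu$ runs over the eigenvalues of the symmetric operator $H$. So it suffices to show that
\[
\langle Hy,y\rangle=\sum_{i=1}^N\alpha_i\|y_i\|^2-\sigma N\|\bar y\|^2
\]
is at least $c_q\|y\|^2$ at the rendezvous state, and takes a negative value at any other equilibrium.

At the rendezvous state, $\alpha_i=\sigma+c_q$, and the claim follows from $N\|\bar y\|^2\le\|y\|^2$. Consider another equilibrium. If some $\alpha_i\le0$, take $y$ with only $y_i$ nonzero. Otherwise every $x_i$ equals $h/\|h\|$, which must be $-x_\gamma$ by \eqref{equi}. Then $\alpha_i=\sigma-c_q$, and $y_1=\dots=y_N\ne0$ gives the value $-c_q\|y\|^2$.
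\end{proof}

\subsection{The scalar inequality}
Now let $A_i$ be arbitrary. We fix one agent and drop its index. Set
\[
u=\tfrac12\|x-x_\gamma\|^2\in[0,2],\qquad g=\Pi_xx_\gamma,\qquad f=\sigma\Pi_x\bar x+A .
\]
Then $\|g\|^2=2u-u^2$ and $\dot v=-\|v\|^2x+c_qg-c_pv+f$. The numbers $r=\D/2$ and $\rho=c_p-r$ satisfy
\begin{equation}\label{rrho}
0<r\le\rho,\qquad r\rho=\kappa\le c_q .
\end{equation}
Define
\[
\ell=u+\frac1{c_q}\Big(\frac12\|v\|^2-\frac{2r}{3}\langle v,g\rangle\Big),\qquad
X=\frac{\ell}{(2-\ell)^4}.
\]

\begin{proposition}\label{scalar}
Whenever $\ell<2$, we have $\|x-x_\gamma\|^2\le64X$, $\|v\|^2\le144c_qX$, and
\begin{equation}\label{key}
\dot X\le-rX+\frac{8r}{\kappa^2(2-\ell)^5}\Big(\|f\|^2-\frac{\kappa}{12}\|v\|^2\Big)_+ .
\end{equation}
\end{proposition}

\begin{proof}
Completing the square and using $r^2\le c_q$, we get
\begin{equation}\label{low}
4\ell\ge\frac2{c_q}\Big\|v-\frac{2r}3g\Big\|^2+4u-\|g\|^2\ge u(2+u).
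\end{equation}
Hence $\|g\|^2\le\|x-x_\gamma\|^2\le4\ell$ and $\|v\|\le\sqrt{2c_q\ell}+\frac{2r}3\|g\|\le3\sqrt{c_q\ell}$. Since $\ell\le16X$, the first two bounds follow.

Next, $\langle v,g\rangle=\langle v,x_\gamma\rangle=-\dot u$, so
\begin{align*}
c_q\dot\ell&=-\Big(c_p-\frac{2r}3(1-u)\Big)\|v\|^2+\frac{2rc_p}3\langle v,g\rangle-\frac{2rc_q}3\|g\|^2+\Big\langle f,v-\frac{2r}3g\Big\rangle,\\
rc_q\Big(\ell-\frac{u^2}2\Big)&=\frac r2\|v\|^2-\frac{2r^2}3\langle v,g\rangle+\frac{rc_q}2\|g\|^2 .
\end{align*}
Add these identities. By $u\ge0$, \eqref{rrho} and Young's inequality,
\begin{align*}
c_q\Big[\dot\ell+r\Big(\ell-\frac{u^2}2\Big)\Big]
&\le-\frac\rho6\Big(5\|v\|^2-4r\langle v,g\rangle+r^2\|g\|^2\Big)+\Big\langle f,v-\frac{2r}3g\Big\rangle\\
&=-\frac\rho6\|2v-rg\|^2+\frac23\langle f,2v-rg\rangle-\frac\rho6\|v\|^2-\frac13\langle f,v\rangle\\
&\le\frac{\|f\|^2}{\rho}-\frac{\rho}{12}\|v\|^2 .
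\end{align*}
Since $\rho^2\ge\kappa$ and $1/(\rho c_q)\le r/\kappa^2$, this yields
\begin{equation}\label{ell}
\dot\ell\le-r\Big(\ell-\frac{u^2}2\Big)+\frac r{\kappa^2}\Big(\|f\|^2-\frac\kappa{12}\|v\|^2\Big)_+ .
\end{equation}
Finally, \eqref{low} gives $\ell(8\ell-3u^2)\ge\frac14u^2(2+u)(4-u)\ge2u^2$, which rearranges to
\[
(2+3\ell)\Big(\ell-\frac{u^2}2\Big)\ge\ell(2-\ell).
\]
Multiplying \eqref{ell} by $dX/d\ell=(2+3\ell)/(2-\ell)^5$ now gives \eqref{key}.
\end{proof}

\section{Asymptotic analysis: complete and practical rendezvous}\label{sec4}

\subsection{Complete rendezvous}
We use LaSalle's principle in the following form \cite[Chapter 6]{T}. Suppose that a $C^1$ function is nonincreasing along a smooth autonomous system, and that a forward orbit stays in a compact set. Then the $\omega$-limit set of the orbit is nonempty, connected and invariant, and the function is constant on it.

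\begin{proof}[Proof of Theorem \ref{thm1}]
Here $A_i=0$. We first show that every solution of \eqref{str} converges to an equilibrium. By \eqref{en}, the orbit is bounded and $\K=0$ on its $\omega$-limit set. That set is invariant, so it consists of equilibria. Consider the nonincreasing function $G=\K-\|h\|^2/\sigma$.

If $G$ is ever negative, then $h$ stays away from zero afterwards. By \eqref{equi}, the $\omega$-limit set is finite, and hence it is a single point. Otherwise $0\le G\le\K$ for all time, so $\dot G=-2c_p\K\le-2c_pG$. Then
\[
\int_n^{n+1}\sqrt{\K}\,dt\le\Big(\frac{G(n)}{2c_p}\Big)^{1/2}\le\Big(\frac{G(0)}{2c_p}\Big)^{1/2}e^{-c_pn}.
\]
Each path $x_i$ thus has finite length, and the solution again converges.

By Proposition \ref{lin} and Lemma \ref{ode}(1), the basin of the rendezvous state is open, and in it $\|x_i-x_\gamma\|+\|v_i\|=O(e^{-\mu t})$. The stated estimates follow from \eqref{back}. The complement of the basin is $\ZZ$.

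By Proposition \ref{lin} and Lemma \ref{ode}(2), each of the other equilibria has a neighborhood in which only a null set of points remains forever. Countably many of these neighborhoods cover those equilibria. A solution starting in $\ZZ$ lies in one of the corresponding null sets at some integer time $n$. The time-$n$ maps are local diffeomorphisms, so $\ZZ$ is null.

Since $\E$ is nonincreasing, its minimum over $\ZZ$ is its minimum over the equilibria other than the rendezvous state. If $h=0$, then $\E=(\sigma+c_q)^2/\sigma\ge4c_q$. If a fraction $\theta\in\{1/N,\dots,1\}$ of the agents rests at $-x_\gamma$ and the others at $x_\gamma$, then $\E=4\theta(c_q+\sigma(1-\theta))$. This is concave in $\theta$, so it is smallest at $\theta=1/N$ or $\theta=1$. The minimum is therefore $\E_*$.
\end{proof}

\subsection{Practical rendezvous}
\begin{proof}[Proof of Theorem \ref{thm2}]
We have $2p_i-w_\gamma\times q_i=2Sv_i+w_\gamma\times q_i$. So \eqref{ustar} gives $\|A_i\|\le C_\gamma+C_\gamma(2\|v_i\|+C_\gamma)$, and
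\begin{equation}\label{force}
\|f_i\|\le M(1+\|v_i\|),\qquad M=\sigma+2C_\gamma+C_\gamma^2 .
\end{equation}
Choose $\delta\in(0,1]$ with $u_i(0)\le2-2\delta$ for all $i$. By \eqref{rrho},
\[
\ell_i(0)\le2-2\delta+\frac{\|v_i(0)\|^2}{2\kappa}+\frac{\|v_i(0)\|}{\sqrt\kappa}.
\]
Hence there is $\kappa_0\ge\max\{4,24M^2\}$, depending only on $M$ and the initial data, such that $\kappa\ge\kappa_0$ implies
\[
\ell_i(0)<2-\delta\quad\text{for all }i,\qquad \varepsilon:=\frac{16M^2}{\delta^5\kappa^2}\le\frac1{64}.
\]

Let $\kappa\ge\kappa_0$. By \eqref{force}, the positive part in \eqref{key} is at most $2M^2$. Thus
\[
\dot X_i\le-r(X_i-\varepsilon)\qquad\text{while }\ell_i\le2-\delta .
\]
At $\ell_i=2-\delta$ we would have $X_i\ge1>\varepsilon$ and hence $\dot\ell_i<0$. So this level is never reached, and $X_i(t)\le2\delta^{-4}e^{-rt}+\varepsilon$ for all $t\ge0$. Consequently
\[
\|q_i(t)-q_\gamma(t)\|\le8\sqrt{X_i(t)}\le\frac{12}{\delta^2}\,e^{-\D t/4}+\frac{32M}{\delta^{5/2}\kappa}.
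\]
This is \eqref{prac}, because $\D\le2\sqrt\kappa\le\kappa$.

If $\kappa<\kappa_0$, then $\max\{\D,\kappa\}\le\kappa_0$, and \eqref{prac} holds trivially once $\CC\ge2\kappa_0$. Practical rendezvous follows since $\kappa\to\infty$ as $c_q,c_p\to\infty$.
\end{proof}

\subsection{The original control}
\begin{proof}[Proof of Theorem \ref{thm3}]
Now $SA_i=\langle w_\gamma,q_i\rangle\Pi_{q_i}w_\gamma$. Since $w_\gamma\perp q_\gamma$, we have
\[
\|f_i\|\le\sigma\min\{1,\|x_i-\bar x\|\}+C_\gamma^2\min\{1,\|x_i-x_\gamma\|\}.
\]
In particular \eqref{force} holds. With $\delta,\kappa_0,\varepsilon$ as in the preceding proof and $\kappa\ge\kappa_0$, we again have $\ell_i<2-\delta$ for all time. As $\sum_i\|x_i-\bar x\|^2\le\sum_i\|x_i-x_\gamma\|^2$, we also have
\[
\sum_i\|f_i\|^2\le M^2\sum_i\|x_i-x_\gamma\|^2\le64M^2\sum_iX_i .
\]
Summing \eqref{key} over the agents gives
\[
\frac d{dt}\sum_iX_i\le-r(1-32\varepsilon)\sum_iX_i\le-\frac{\D}{4}\sum_iX_i .
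\]
The first two bounds of Proposition \ref{scalar} and \eqref{back} finish the proof.
\end{proof}

\section{Explicit solutions and counterexamples}\label{sec5}

\begin{example}[The centrifugal term]\label{ex1}
Take $U_i=U_i^\circ$, $\sigma=1$, $c_q=2$, any $c_p>0$ and any $N$. Let
\[
q_\gamma=(\cos2t,\sin2t,0),\qquad q_i=\tfrac12(\cos2t,\sin2t,\sqrt3)\quad\text{for all }i.
\]
Then $w_\gamma=(0,0,2)$ and $p_i=w_\gamma\times q_i$, so the terms with $\sigma$ and $c_p$ in \eqref{main} vanish. By rotational symmetry it suffices to check \eqref{main} at $t=0$, where it reads
\[
\underbrace{(-2,0,0)}_{\dot p_i}
=\underbrace{\big(-\tfrac12,0,-\tfrac{\sqrt3}2\big)}_{-\|p_i\|^2q_i}
+\underbrace{\big(\tfrac32,0,-\tfrac{\sqrt3}2\big)}_{c_q\Pi_{q_i}q_\gamma}
+\underbrace{(-3,0,\sqrt3)}_{U_i^\circ}.
\]
Both alternatives in \eqref{hyp} hold, since $c_q>\sigma$ and $\E(0)=2<9$. Yet $\|q_i-q_\gamma\|\equiv1$.

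Rendezvous also fails for all nearby initial data. For this target, $A_i=\langle w_\gamma,x_i\rangle\Pi_{x_i}w_\gamma$. By \eqref{en}, the quantity $\E-\frac1N\sum_i\langle w_\gamma,x_i\rangle^2$ is nonincreasing along every solution. It equals $-1$ on the solution above, whereas complete rendezvous would make its limit nonnegative.

In \cite{CKS}, the centrifugal term appears in equation (3.19), in the proof of Proposition 3.2. It is lost when that equation is rewritten with cross products.
\end{example}

For the other two examples, take $U_i=U_i^*$ and $q_\gamma=(\cos\Theta(t),\sin\Theta(t),0)$, with $\Theta$ smooth and $\Theta(0)=0$. The configuration $x_i=(\cos\phi,0,\sin\phi)$, the same for all $i$, solves \eqref{str} exactly when
\begin{equation}\label{pend}
\ddot\phi+c_p\dot\phi+c_q\sin\phi=0 .
\end{equation}

\begin{example}[The exceptional set]\label{ex2}
For all coefficients, including $c_q>\sigma$, the damped pendulum \eqref{pend} has a saddle at $\phi=\pi$. Its stable curve contains solutions with $0<\phi(0)<\pi$. Thus $\ZZ$ cannot be removed from Theorem \ref{thm1}, even if we assume \eqref{hyp} and exclude antipodal initial positions.

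If $\Theta\equiv0$, all three controls vanish. The solution $\phi\equiv\pi$ then has $p_i\equiv p_\gamma\equiv0$ and $d(t)\equiv2$. So the hypothesis on positions in Theorem \ref{thm2} cannot be replaced by $\|p_i(0)-p_\gamma(0)\|\neq2$.
\end{example}

\begin{example}[The velocity error]\label{ex3}
Take a nonzero solution of \eqref{pend} with $\phi(t)\to0$. Complete rendezvous occurs for every $\Theta$, while
\[
\|p_i-p_\gamma\|^2=\dot\phi^2+\dot\Theta^2(1-\cos\phi)^2 .
\]
Choose times $t_n\to\infty$ with $\cos\phi(t_n)\ne1$, and then choose $\Theta$ with $\dot\Theta(t_n)(1-\cos\phi(t_n))\ge1$. The velocity error does not tend to zero. Hence the factor $1+\|p_\gamma(t)\|$ in Theorem \ref{thm1} cannot be omitted.
\end{example}

\section{Conclusion}\label{sec6}

Once the control cancels the centrifugal force, the model is a damped mechanical system in the frame of the target. Rendezvous is its only stable equilibrium and attracts almost all initial data exponentially. For the original control and for zero control, one scalar inequality absorbs the uncancelled forces when the coefficients are large. Under the stated bounds on the target and for non-antipodal initial positions, it gives complete rendezvous in the first case and practical rendezvous in the second.

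\appendix
\section{A linearization lemma}

Part (1) below is Lyapunov's stability theorem, and part (2) is usually deduced from the center-stable manifold theorem. The classical method of quadratic forms proves both at once. We apply the lemma in local coordinates on $(T\bbs^2)^N$.

\begin{lemma}\label{ode}
Let $F$ be a $C^1$ vector field near $0\in\bbr^n$, with $F(0)=0$ and $J=DF(0)$.
\begin{enumerate}
\item If all eigenvalues of $J$ have real part less than $-\mu<0$, then every solution starting sufficiently near $0$ is $O(e^{-\mu t})$.
\item If $J$ has a positive eigenvalue $\lambda$, there is a closed ball $B$ about $0$ such that the points whose forward orbits stay in $B$ form a null set.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $a$ that is not the real part of an eigenvalue of $J$, taking $a=-\mu$ in case (1) and $a\in(0,\lambda)$ in case (2). Decompose $\xi=\xi^++\xi^-$ along the unstable and stable subspaces of $L=J-aI$, and set
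\[
Q(\xi)=\int_0^\infty\big(\|e^{-sL}\xi^+\|^2-\|e^{sL}\xi^-\|^2\big)\,ds .
\]
Then
\[
DQ(\xi)J\xi=2aQ(\xi)+\|\xi^+\|^2+\|\xi^-\|^2\ge2aQ(\xi)+\tfrac12\|\xi\|^2 .
\]
On a small closed ball $B$, the derivative $DF$ is close to $J$. So the difference $\xi(t)$ of two solutions satisfies $\frac d{dt}Q(\xi)\ge2aQ(\xi)$ while both are in $B$.

In case (1), $-Q$ is positive definite. Comparison with the zero solution shows that small solutions stay in $B$ and are $O(e^{-\mu t})$.

In case (2), two solutions that stay in $B$ must have $Q(\xi(0))\le0$, since otherwise $Q(\xi(t))$ would be unbounded. Fix a vector on which $Q$ is positive. The closed set of points whose orbits stay in $B$ meets each line parallel to this vector at most once. It is null by Fubini's theorem.
\end{proof}

\end{document}
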